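\documentclass[11pt, reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem,bbm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\ind}{\mathbbm{1}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cone}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Crk}{C^{\mathrm{rk}}_{\mathcal{H}}}
\newcommand{\hCrk}{\hat{C}^{\mathrm{rk}}_{\mathcal{H}}}
\newcommand{\ip}[2]{\langle #1, #2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\dv}{div}

\begin{document}

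\title[Correlations tailored to a convex cone]{Correlations tailored to a convex cone: consistency, null distribution and local power}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Correlation, shape-restricted regression, permutation central limit theorem, local power.}
\subjclass[2020]{62H20, 62G10, 60F05}

\begin{abstract}
Cao and Bickel attached to a convex cone of functions a coefficient of correlation which equals one exactly when $Y$ is a function of $X$ from that cone. They developed its asymptotic theory for one cone, the nondecreasing functions of a real variable. We treat general convex cones containing the constants, under a mild measurability condition. The coefficient is consistent for all laws with $Y$ square integrable if and only if the level sets of the cone form a universal Glivenko--Cantelli class. For continuous $Y$, we find the null limit law of the rank version whenever its mean given the $X$ sample tends to zero more slowly than $1/n$. The limit is a normal variable plus an independent weighted sum of uniform variables, and it is normal for every isotonic cone. For Glivenko--Cantelli cones in this regime we compute the local power. For monotone functions of $d$ independent continuous covariates the answer depends on the dimension. The test has no power against alternatives of size $n^{-1/2}$ if $d \leq 2$, but has power against every increasing trend of this size if $d \geq 3$.
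\end{abstract}

\maketitle

\section{Introduction}

Let $(X_i, Y_i)$, $1 \leq i \leq n$, be an i.i.d. sample, and let $r_i$ be the rank of $Y_i$. If $X$ is real, there are no ties, and the sample is listed in increasing order of the $X_i$, then Chatterjee's correlation \cite{CH2021} is
\begin{equation}\label{eq:chatterjee}
\hat{C}_n := 1 - \frac{3}{n^2-1}\sum_{i=1}^{n-1}|r_{i+1} - r_i|.
\end{equation}
Its limit $C$, which goes back to Dette et al. \cite{DSS2013}, is $0$ exactly under independence and $1$ exactly when $Y$ is a measurable function of $X$.

Cao and Bickel \cite{CB2020} asked for coefficients which recognize only functions of a given shape, for instance monotone or convex ones. Given a convex cone $\cone$ of functions containing the constants, they proposed
\[ C_\cone(X,Y) := \frac{\Var(g(X))}{\Var(Y)}, \qquad \hat{C}_\cone(X,Y) := \frac{\Var_n(\hat{g}_n(X))}{\Var_n(Y)}. \]
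Here $g$ and $\hat g_n$ are the population and sample least squares fits from the (suitably closed) cone, and $\Var_n$ is the sample variance. The coefficient has the following properties.
\begin{enumerate}[label=\Alph*)]
\item It takes values in $[0,1]$.
\item It vanishes under independence, and its average with $C$ vanishes only then.
\item It equals $1$ exactly when $Y = h(X)$ a.s. for some $h$ in the closed cone.
\end{enumerate}
Let $G$ and $\hat G_n$ be the cdf and empirical cdf of $Y$. The rank versions are $\Crk := C_\cone(X, G(Y))$ and $\hCrk := \hat C_\cone(X, \hat G_n(Y))$, and we put
\[ T_n := n\, \hCrk . \]

For nondecreasing functions on $\R$, Cao and Bickel proved consistency. Under independence and continuity they showed that $(T_n - \log n)/\sqrt{3 \log n}$ is asymptotically standard normal and independent of $\sqrt n \hat C_n$, and they observed that the resulting test has no local power. This was the only cone for which they could verify their consistency condition or find the null law. Their limit theorem rests on the Bohnenblust--Spitzer bijection, which needs a total order.

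This paper answers the same three questions for a general cone.
\begin{enumerate}
\item \emph{Consistency} (Theorem \ref{thm:consistency}). If the level sets of $\cone$ are Glivenko--Cantelli for the law of $X$, then $\hCrk$ is consistent, and so is $\hat C_\cone$ when $\E Y^2 < \infty$. Otherwise, after conditioning $X$ on a suitable set, both estimates equal $1$ whatever $Y$ is.
\item \emph{The null law} (Theorem \ref{thm:null}). Let $Y$ be continuous and independent of $X$, and condition on the $X$ sample. We find the limit law of $T_n$, jointly with $\hat C_n$, assuming only that $\E T_n \to \infty$ and $\E T_n = o(n)$. The first assumption excludes essentially parametric cones, and the second says that $\hCrk$ is consistent under independence.
\item \emph{Local power} (Theorem \ref{thm:power}). For Glivenko--Cantelli cones in this regime, we give a formula for the local power, and a necessary and sufficient condition for it to be trivial.
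\end{enumerate}
We then apply these results to coordinatewise nondecreasing functions of $d$ independent continuous covariates (Theorem \ref{thm:iso}). For $d \geq 2$, $T_n$ is asymptotically a linear rank statistic under independence. For $d \leq 2$ it has no local power. For $d \geq 3$ it has local power against every nonconstant nondecreasing trend. Thus enlarging the class on which a coefficient equals $1$ can restore its local power.

\begin{remark}\label{remark:other-work}
\begin{enumerate}
\item For \emph{Gaussian} noise, the squared length of the projection onto a cone is asymptotically normal when its mean diverges; see Dykstra \cite{D1991} and Goldstein et al. \cite{GNP2017}. Wei et al. \cite{WWG2019} and Han et al. \cite{HSS2022} analyze the power of the Gaussian likelihood ratio test, and the role of the mean of the projection is already visible in \cite{WWG2019}. These results use rotation invariance or other exact Gaussian identities. We do not compare the ranks with Gaussian noise, and for ranks the limit need not be normal (Remark \ref{remark:nonnormal}).
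\item Our normal approximation uses the method of Chatterjee's second order Poincar\'e inequality \cite{CH2009}. The new ingredients are a variance lower bound and a comparison between ranks and uniform variables, both valid for every cone. The first uses an analogue on the cube of the second order Stein formula \cite{BZ2021}. The second starts from H\'ajek's coupling \cite{H1961}.
\item The local power of $\hat C_n$ is studied in \cite{ADN2024, B2022, CB2020, SDH2022}, and more powerful variants are given in \cite{B2022, LH2023}. Siburg \cite{S2026} studies another coefficient built from isotonic projections.
\end{enumerate}
\end{remark}

Throughout, $\|\cdot\|$ is the Euclidean or $L^2$ norm and $\one = (1, \ldots, 1)$. The letters $K$ and $\kappa$ denote positive constants which may change from line to line.

\section{Empirical estimates for a general cone}\label{section:consistency}

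Let $\cone$ be a convex cone of real measurable functions on a measurable space, containing the constants. To avoid measurability problems, we assume that every member of $\cone$ is the pointwise limit of a sequence from a fixed countable set $\cone_0 \subseteq \cone$. This holds for any cone of continuous functions on $\R^d$.

Let $\mu$ be the law of $X$ and $\mu_n$ the empirical law. Let $\cone_\mu$ be the set of $h \in L^2(\mu)$ which are limits in $\mu$-measure of members of $\cone$. This is a closed convex cone, and $g(X)$ is the projection of $Y$ onto $\{h(X) : h \in \cone_\mu\}$. (Taking this closure replaces the use of extended real values in \cite{CB2020}.) Let $\K_n$ be the closure in $\R^n$ of $\{(h(X_1), \ldots, h(X_n)) : h \in \cone\}$, and let $\Pi$ be the projection onto $\K_n \cap \one^\perp$. The projection of $y$ onto $\K_n$ is $\Pi y + \bar y \one$. So with $y = (Y_1, \ldots, Y_n)$,
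\[ \hat C_\cone = \|\Pi y\|^2 / \|y - \bar y \one\|^2 . \]
The level sets of $\cone$ are $\A := \{\{h > 0\} : h \in \cone\}$. They are $\mu$-Glivenko--Cantelli if $\sup_{A \in \A}|\mu_n(A) - \mu(A)| \to 0$ a.s.

\begin{theorem}\label{thm:consistency}
\begin{enumerate}[label=(\alph*)]
\item Suppose $\A$ is $\mu$-Glivenko--Cantelli, $X \sim \mu$, and $Y$ is not a.s. constant. Then $\hCrk \to \Crk$ a.s. If $\E Y^2 < \infty$, then also $\hat C_\cone \to C_\cone$ a.s.
\item If $\A$ is not $\mu$-Glivenko--Cantelli, there is a set $S$ with $\mu(S) > 0$ such that for $X \sim \mu(\cdot \mid S)$, a.s. $\K_n = \R^n$ for all $n$. Then $\hat C_\cone = \hCrk = 1$ whenever the $Y_i$ are not all equal.
\end{enumerate}
\end{theorem}

So the estimates are universally consistent exactly when $\A$ is Glivenko--Cantelli for every $\mu$. Part (a) covers convex functions on $\R$ for every $\mu$, since their level sets are complements of intervals. It covers convex and coordinatewise monotone functions on $\R^d$ when $\mu$ has a density \cite{RR1962, ST1978}. Unlike Property P of \cite{CB2020}, it does not require bounded responses to have bounded fits.

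\begin{proof}
(a) Since $\Pi$ is $1$-Lipschitz and $\hat G_n \to G$ uniformly a.s., the first claim follows from the second. So let $\E Y = 0$ and $\E Y^2 < \infty$, and write $P, P_n$ for the joint law and its empirical version. The length of a projection onto a cone is the largest inner product with an element of the cone of norm at most $1$. We must therefore show that
\[ s_n := \sup\{P_n Yh : h \in \cone,\ P_n h^2 \leq 1\} \]
converges a.s. to $s := \|g\| = \sup\{P Yh : h \in \cone_\mu,\ P h^2 \leq 1\}$. As $g$ is an a.e. limit of members of $\cone$, the vector $(g(X_i))_i$ lies in $\K_n$ a.s. The law of large numbers then gives $\liminf s_n \geq s$.

Continuous functions of Glivenko--Cantelli classes are Glivenko--Cantelli if they have an integrable envelope \cite[Theorem 3]{VW2000}. This applies to $\{Y \ind_A\}$ and to $\{\ind_{A \triangle A'}\}$, where $A, A' \in \A$. In particular $\A$ is totally bounded in $L^1(\mu)$, because two sets which agree on a suitable finite sample are close.

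Let $\varphi_M$ be truncation to $[-M, M]$. Then
\[ \varphi_M(h) = -M + \int_{-M}^M \ind(h > t)\, dt, \qquad \varphi_M(h)^2 = M^2 + \int_{-M}^M 2t\, \ind(h > t)\, dt . \]
Hence a.s., for every integer $M$, both $(P_n - P) Y\varphi_M(h)$ and $(P_n - P)\varphi_M(h)^2$ tend to $0$ uniformly over $\cone$, and $P_n Y^2 \ind(|Y| > M) \to P Y^2 \ind(|Y| > M)$. Fix such an outcome. Approximating the first integral by Riemann sums also shows that $\varphi_M(\cone)$ is totally bounded in $L^1(\mu)$.

Choose $h_n \in \cone$ with $P_n h_n^2 \leq 1$ and, along a subsequence, $P_n Y h_n \to \limsup s_n$. We have $\limsup P\varphi_M(h_n)^2 \leq 1$, so $\limsup \mu(|h_n| \geq M) \leq M^{-2}$. By a diagonal argument, a further subsequence converges in measure to some $h$. It satisfies $Ph^2 \leq 1$, so $h \in \cone_\mu$. For integers $B$ and $M$,
\[ |P_n Y(h_n - \varphi_M(h_n))| \leq B/M + (P_n Y^2 \ind(|Y| > B))^{1/2}. \]
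Therefore $\limsup s_n \leq PY\varphi_M(h) + B/M + \|Y \ind(|Y| > B)\|$. Letting $M \to \infty$ and then $B \to \infty$ gives $\limsup s_n \leq PYh \leq s$.

(b) The countable class $\A_0 := \{\{h > q\} : h \in \cone_0,\ q \in \mathbb{Q}\}$ is dense in $\A$ in $L^1(\mu + \mu_n)$, so it is not Glivenko--Cantelli either. By Talagrand's theorem \cite{T1987, T1996}, there is a set $S$ with $\mu(S) > 0$ such that for every $n$, almost every $n$-tuple from $S$ is shattered by $\A_0$. For such a tuple, since we may subtract small constants, $\K_n$ meets every open orthant. Its polar cone is then $\{0\}$, so $\K_n = \R^n$.
\end{proof}

\section{Asymptotic behavior under independence}\label{section:null}

Assume that $Y$ is continuous and independent of $X$. In this section we condition on the $X$ sample, so that $\K_n$ is an arbitrary nonrandom closed convex cone in $\R^n$ containing $\pm\one$, with $n \geq 2$. The sample may be listed in any order determined by the $X_i$, and $\hat C_n$ is defined by \eqref{eq:chatterjee} for that order.

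The variables $\xi_i := \sqrt{12}\,(G(Y_i) - 1/2)$ are i.i.d. uniform on $[-\sqrt 3, \sqrt 3]$. Let $F(y) := \|\Pi y\|^2$, and write $F = F(\xi)$ and $\Pi_i = (\Pi \xi)_i$. Define
\[ \delta := \E F, \qquad \sigma^2 := \Var(F), \qquad a_i := \tfrac12 \E [F \xi_i], \qquad b_i := \E \Pi_i . \]
We add a subscript $n$ to $\delta$ and $\sigma$ when needed. The vector $b$ is the bias of the least squares fit to pure noise, and $\|b\|^2 \leq \delta \leq n$. The variable
\[ H := F - \delta - 2\ip{a}{\xi} \]
is uncorrelated with each $\xi_i$, and has variance $s^2 := \sigma^2 - 4\|a\|^2$. Let $\Psi_n$ be the distribution function of
\[ (2\ip{a}{\xi} + sZ)/\sigma, \]
where $Z \sim N(0,1)$ is independent of $\xi$.

\begin{theorem}\label{thm:null}
There is a universal constant $K$ such that the following hold.
\begin{enumerate}[label=(\alph*)]
\item We have $\delta/21 \leq \sigma^2 \leq 8\delta$ and $\E (T_n - F)^2 \leq K(1 + \delta^2/n)$.
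\item If $\delta > 0$, the Wasserstein distance between $(T_n - \delta)/\sigma$ and $N(0,1)$ is at most
\[ K\bigg(\frac{1 + \|b\|_\infty}{\sqrt{\delta}} + \sqrt{\frac{\delta}{n}}\bigg). \]
\item Suppose $\delta_n \to \infty$ and $\delta_n/n \to 0$. Then the Prokhorov distance between the law of
\[ \big((T_n - \delta_n)/\sigma_n,\ \sqrt n\, \hat C_n\big) \]
and the product law $\Psi_n \otimes N(0, 2/5)$ tends to $0$. The first coordinate is asymptotically standard normal if and only if $\|b\|_\infty^2/\delta_n \to 0$.
\end{enumerate}
\end{theorem}

By (a), the hypotheses of (c) are equivalent to $\E T_n \to \infty$ and $\E T_n = o(n)$. Under them, $\delta_n$ and $\sigma_n$ may be replaced by the permutation mean and standard deviation of $T_n$.

\begin{remark}\label{remark:nonnormal}
If $\K_n$ is the isotonic cone of a partial order, the fitted values are averages of the data, so $\|b\|_\infty \leq \sqrt 3$. The error in (b) is then at most $K(\delta^{-1/2} + (\delta/n)^{1/2})$, uniformly over all finite partial orders. For a nonnormal limit, let $k \to \infty$ with $k = o(n)$, and add the constants to the cone
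\[ \{y : y_1 \geq (y_2^2 + \cdots + y_k^2)^{1/2},\ y_{k+1} = \cdots = y_n = 0\}. \]
Here $\delta \sim k/2$ and $b_1 \sim \sqrt k/2$.
\end{remark}

Part (c) comes from the next proposition, which will also give the local power. Let $p_0 = 1$, $p_1(x) = x$, $p_2, \ldots$ be the orthonormal polynomials for the law of $\xi_1$. A \emph{local polynomial} $J = J_n$ is $n^{-1/2}$ times a linear combination of the terms
\[ p_k(\xi_i) \quad (2 \leq k \leq k_0), \qquad p_k(\xi_i)p_l(\xi_{i+1}) \quad (1 \leq k, l \leq k_0), \]
where $k_0$ and the coefficients are bounded uniformly in $n$. It has mean zero and is uncorrelated with each $\xi_i$.

\begin{prop}\label{prop:joint}
Suppose $\delta_n \to \infty$ and $\delta_n/n \to 0$. Let $J$ be a local polynomial, let $c = c_n \in \R^n$ have bounded norm, and let $x \in \R$. Then
\[ \E e^{\ii(xH/\sigma + J + \ip{c}{\xi})} - e^{-x^2s^2/(2\sigma^2)}\, e^{-\Var(J)/2}\, \E e^{\ii\ip{c}{\xi}} \longrightarrow 0 . \]
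\end{prop}

We first collect some standard facts. The function $F$ is convex, with $\nabla F = 2\Pi$ and $F(y) = \ip{y}{\Pi y}$. The map $\Pi$ is $1$-Lipschitz. Its Jacobian $Q$ exists a.e., is symmetric, and satisfies $0 \preceq Q \preceq I$. In particular $\sum_j Q_{ij}^2 \leq Q_{ii} \leq 1$.

For a polynomial $p$ with $\E p(\xi_1) = 0$, let $p^*(x) := \int_x^{\sqrt 3} p$. Integration by parts gives
\begin{equation}\label{eq:ibp}
\E [p(\xi_i) f(\xi)] = \E [p^*(\xi_i)\, \partial_i f(\xi)]
\end{equation}
for $f$ Lipschitz on the cube. For $p(x) = x$, the function $p^*$ is $\tau(x) := (3 - x^2)/2$. In general $p^*$ vanishes at $\pm\sqrt 3$, so $|p^*| \leq K_p \tau$ on $[-\sqrt3, \sqrt3]$. Write $\tau_i = \tau(\xi_i)$, so that $0 \leq \tau_i \leq 3/2$ and $\E\tau_i = 1$. By \eqref{eq:ibp},
\begin{equation}\label{eq:dof}
\lambda_i := \E [\tau_i Q_{ii}] = \E [\xi_i \Pi_i] \in [0, 1], \qquad \sum_{i=1}^n \lambda_i = \delta .
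\end{equation}

We also write $\xi_i = u(\eta_i)$, where $\eta$ is a standard Gaussian vector, $u := \sqrt 3(2\Phi - 1)$, and $\Phi$ is the standard normal cdf. Then $u''$ is bounded and $u'^2 \leq 2$. Moreover $u'^2 \leq 2\,\tau \circ u$, because $\Phi'^2 \leq \Phi(1 - \Phi)$. We denote derivatives in $\eta$ by $D$. The Gaussian Poincar\'e inequalities state that $\Var(f) \leq \E\|Df\|^2$ and $\E(f - \E f)^4 \leq K\E\|Df\|^4$; see \cite{P1986} for the second.

\begin{lemma}\label{lemma:moments}
We have $|a_i - b_i| \leq K\lambda_i$. For both $v = a$ and $v = b$,
\[ \E\|\Pi\xi - v\|^2 \leq K\delta, \qquad \max_i \E(\Pi_i - v_i)^4 \leq K, \qquad \sum_i \E(\Pi_i - v_i)^4 \leq K\delta . \]
For a local polynomial $J$, we have $\Cov(H, J) = O(\delta/\sqrt n)$.
\end{lemma}

\begin{proof}
Two applications of \eqref{eq:ibp} give
\[ a_i - b_i = \E[(\tau_i - 1)\Pi_i] = \E[(\tau - 1)^*(\xi_i) Q_{ii}], \]
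which proves the first claim. By \eqref{eq:dof}, it is now enough to prove the moment bounds for $v = b$. The first is clear. For the others, $\|D\Pi_i\|^2 = \sum_j Q_{ij}^2 u'(\eta_j)^2$ is at most $2$, and its sum over $i$ is at most $2\sum_j \tau_j Q_{jj}$. Now apply the fourth moment Poincar\'e inequality and \eqref{eq:dof}.

For $k \geq 2$ we have $\E p_k^*(\xi_1) = \E[\xi_1 p_k(\xi_1)] = 0$. So $\E[Fp_k(\xi_i)] = 2\E[p_k^{**}(\xi_i)Q_{ii}] = O(\lambda_i)$. For $i \neq j$ and $k, l \geq 1$, since $2|Q_{ij}| \leq Q_{ii} + Q_{jj}$,
\[ \E[F p_k(\xi_i)p_l(\xi_j)] = 2\E[p_k^*(\xi_i)p_l^*(\xi_j)Q_{ij}] = O(\lambda_i + \lambda_j). \]
Summing these bounds gives $\Cov(H, J) = \Cov(F, J) = O(\delta/\sqrt n)$.
\end{proof}

The next lemma shows that no cone can make the variance degenerate.

\begin{lemma}\label{lemma:variance}
We have $4\delta/81 \leq \sigma^2 \leq 8\delta$.
\end{lemma}

\begin{proof}
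The upper bound is the Poincar\'e inequality. For the lower bound, assume $\delta > 0$ and let $\gamma := \E\sum_i \tau_i\Pi_i^2$. By \eqref{eq:ibp},
\[ \E[\xi_i^2\Pi_i^2] = \E[\tau_i(\Pi_i^2 + 2\xi_i\Pi_iQ_{ii})] . \]
Substitute $\xi_i^2 = 3 - 2\tau_i$ on the left and sum over $i$. By Cauchy--Schwarz and \eqref{eq:dof},
\[ 3\delta = 3\gamma + 2\E\sum_i \tau_i\xi_i\Pi_iQ_{ii} \leq 3\gamma + 2\sqrt{3\gamma\delta} . \]
It follows that $\gamma \geq \delta/3$.

Consider the vector field $v_i(y) := \tau(y_i)(\Pi y)_i$ on the cube. Its $i$th component vanishes on the faces $y_i = \pm\sqrt 3$, so
\[ \E \dv v = 0, \qquad \E[F \dv v] = -\E\ip{\nabla F}{v} = -2\gamma . \]
We claim that $\E[\partial_iv_i\,\partial_jv_j] = \E[\partial_jv_i\,\partial_iv_j]$ for $i \neq j$. If $\Pi$ is replaced by a smooth map, both sides equal $-\E[v_i\,\partial_i\partial_jv_j]$. There are no boundary terms, because $\partial_iv_j$ vanishes on the faces $y_j = \pm\sqrt 3$. The claim follows by mollifying $\Pi$ and using bounded convergence. Since $\partial_jv_i = -\xi_i\Pi_i\ind(i = j) + \tau_iQ_{ij}$, we obtain
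\[ \E(\dv v)^2 \leq \E\sum_{i,j}(\partial_jv_i)^2 \leq 2\E\sum_i\xi_i^2\Pi_i^2 + 2\E\sum_i\tau_i^2Q_{ii} \leq 9\delta . \]
By Cauchy--Schwarz, $4\gamma^2 \leq 9\delta\sigma^2$, and so $\sigma^2 \geq 4\delta/81$.
\end{proof}

We now pass from $\xi$ to the ranks. The Lipschitz property of $\Pi$ alone gives an error of order $\sqrt\delta$, which is as large as $\sigma$. We need to gain a factor $\sqrt{\delta/n}$.

\begin{lemma}\label{lemma:ranks}
We have $\E(T_n - F)^2 \leq K(1 + \delta^2/n)$.
\end{lemma}

\begin{proof}
Let $\zeta_i := \E[\xi_i \mid r] = \sqrt{12}\,(r_i/(n+1) - 1/2)$. Then $\|\zeta\|^2 = n(n-1)/(n+1)$, so $T_n = \frac{n+1}{n-1}F(\zeta)$ and $|T_n - F(\zeta)| \leq 2$. Put $e := \xi - \zeta$. Since $F$ is convex and $\Pi$ is $1$-Lipschitz,
\[ 0 \leq F(\xi) - F(\zeta) - 2\ip{\Pi\zeta}{e} \leq \|e\|^2 . \]
Uniform order statistics have fourth central moments $O(n^{-2})$, so $\E\|e\|^4 \leq K$. It remains to bound the linear term.

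The order statistics are independent of $r$, and their covariances give
\[ \E[e_ie_j \mid r] = \frac{12}{n+2}\bigg(\frac{\min(r_i, r_j)}{n+1} - \frac{r_ir_j}{(n+1)^2}\bigg). \]
Let $\chi_k := (\ind(r_i \geq k))_i$. Dropping a negative semidefinite term, we get
\[ \E[\ip{\Pi\zeta}{e}^2 \mid r] \leq \frac{12}{n^2}\sum_{k=1}^n\ip{\Pi\zeta}{\chi_k}^2 \leq \frac{12}{n^2}\sum_{k=1}^n\|\zeta\|_*^2\,\|\chi_k\|_*^2, \]
where
\[ \|y\|_* := \sup\{|\ip{w}{y}| : w \in \K_n \cap \one^\perp,\ \|w\| \leq 1\} = \max(\|\Pi y\|, \|\Pi(-y)\|). \]
This is a seminorm which vanishes on constants. In particular $\|\chi_1\|_* = 0$. For $k \geq 2$, the vector $\E[\xi \mid \chi_k]$ equals $\frac{\sqrt 3\, n}{n+1}\chi_k$ plus a constant vector, and the factor is at least $1$. By Jensen's inequality, both $\E\|\chi_k\|_*^4$ and $\E\|\zeta\|_*^4$ are therefore at most
\[ \E\|\xi\|_*^4 \leq 2\E F^2 \leq 2(\delta^2 + 8\delta). \]
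Hence $\E\ip{\Pi\zeta}{e}^2 \leq K(\delta^2 + \delta)/n$, and we finish by using $\delta \leq n$.
\end{proof}

Let $\eta'$ be an independent copy of $\eta$, and $\eta^t := t\eta + \sqrt{1 - t^2}\,\eta'$. For functions $V, W$ of $\eta$ with bounded Lipschitz gradients, set
\begin{align*}
\Gamma(V, W) &:= \int_0^1\E[\ip{DV(\eta)}{DW(\eta^t)} \mid \eta]\,dt, \\
\rho(V, W)^2 &:= \sup_{0 \leq t \leq 1}\E\|D^2V(\eta)\,DW(\eta^t)\|^2 .
\end{align*}
We use two known facts \cite{CH2009}, \cite[Section 2.9 and Theorem 5.1.3]{NP2012}. First, $\Cov(V, W) = \E\Gamma(V, W)$. Second, if $W$ has mean $0$ and variance $1$, its Wasserstein distance from $N(0,1)$ is at most $\sd(\Gamma(W, W))$. Also, the Poincar\'e inequality and the exchangeability of $(\eta, \eta^t)$ give
\begin{equation}\label{eq:second-order}
\sd(\Gamma(V, W)) \leq \rho(V, W) + \rho(W, V).
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:joint}]
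Constants here may depend on $x$ and on the bounds for $J$ and $c$. Let $W := xH/\sigma + J$, $V := \ip{c}{\xi}$ and $\varepsilon := \delta^{-1/2} \geq n^{-1/2}$. We have
\begin{equation}\label{eq:derivatives}
\begin{aligned}
D_iH &= 2u'(\eta_i)(\Pi_i - a_i), \\
D_{ij}^2H &= 2u'(\eta_i)Q_{ij}u'(\eta_j) + 2u''(\eta_i)(\Pi_i - a_i)\ind(i = j).
\end{aligned}
\end{equation}
The entries of $DJ$ and $D^2J$ are $O(n^{-1/2})$, and $D^2J$ is tridiagonal. So by Lemmas \ref{lemma:moments} and \ref{lemma:variance}, $D^2W$ is the sum of a matrix of operator norm at most $K\varepsilon$ and a diagonal matrix $\mathrm{diag}(w)$, where both $z = w$ and $z = DW$ satisfy
\[ \sum_i\E z_i^2 \leq K, \qquad \max_i\E z_i^2 \leq K\varepsilon^2, \qquad \sum_i\E z_i^4 \leq K\varepsilon^2 . \]
The first and third bounds give $\rho(W, W) \leq K\varepsilon$. The matrix $D^2V$ is diagonal, and $|D_iV|, |D_{ii}^2V| \leq K|c_i|$. So the second bound gives $\rho(V, W) + \rho(W, V) \leq K\varepsilon$.

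Let $\psi(t) := \E e^{\ii(tW + V)}$. The covariance formula and the chain rule give
\[ \psi'(t) = -\E\big[e^{\ii(tW + V)}\big(t\,\Gamma(W, W) + \Gamma(V, W)\big)\big]. \]
Now $\E\Gamma(W, W) = \Var(W)$ and $\E\Gamma(V, W) = \Cov(V, W) = 0$. By \eqref{eq:second-order}, we get $|\psi'(t) + t\Var(W)\psi(t)| \leq K\varepsilon$ on $[0,1]$. Hence $|\psi(1) - e^{-\Var(W)/2}\psi(0)| \leq K\varepsilon$. Finally, Lemma \ref{lemma:moments} gives
\[ \Var(W) = x^2s^2/\sigma^2 + \Var(J) + O(\sqrt{\delta/n}). \qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:null}]
Part (a) is Lemmas \ref{lemma:variance} and \ref{lemma:ranks}. The derivatives of $F$ are given by \eqref{eq:derivatives} with $a$ replaced by $0$. By Lemma \ref{lemma:moments},
\[ \rho(F, F)^2 \leq K\Big(\delta + \sum_i\E\Pi_i^4\Big) \leq K\delta(1 + \|b\|_\infty^2). \]
The Wasserstein distance of $(F - \delta)/\sigma$ from $N(0,1)$ is at most $2\rho(F, F)/\sigma^2$. Together with (a), this proves (b).

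For (c), let $U_i := G(Y_i)$. It is known \cite{A1995, CB2020} that
\[ \sqrt n\,\hat C_n = \frac{1}{\sqrt n}\sum_{i=1}^{n-1}\omega(U_i, U_{i+1}) + o_P(1), \]
where $\omega(v, v') := 2 - 3|v - v'| - 3v(1 - v) - 3v'(1 - v')$. This kernel has variance $2/5$ and integrates to zero in each variable. Truncating its expansion in the products $p_kp_l$ therefore approximates the sum in $L^2$ by a local polynomial, uniformly in $n$. Apply Proposition \ref{prop:joint} with $c = 2xa/\sigma$ and with $J$ a multiple of this polynomial, and use (a). We find that the difference between the characteristic functions of the two laws in (c) tends to $0$ pointwise. Both sequences are tight, so the first claim follows.

By Lemma \ref{lemma:moments}, $\|a - b\|_\infty \leq K$. If $\|b\|_\infty^2 = o(\delta)$, then $\Psi_n \to \Phi$ by Lindeberg's theorem. Otherwise, the characteristic function of $\Psi_n$ has a zero at $\pi\sigma/(2\sqrt 3\|a\|_\infty)$, which stays bounded along a subsequence. This rules out a normal limit.
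\end{proof}

\section{Local power calculations}\label{section:power}

We return to i.i.d. samples, so that $\delta_n$, $\sigma_n$, $b$ and $\Psi_n$ are functions of the $X$ sample. Fix $\alpha \in (0, 1/2)$. The permutation test rejects independence when $T_n$ exceeds the $1 - \alpha$ quantile of its null law given the $X$ sample. Consider a model $\{P_\theta\}$ for $(X, Y)$ which satisfies the following assumptions.
\begin{enumerate}[label=\Roman*]
\item Under $P_0$, $X \sim \mu$ is independent of $Y$, and the cdf $G$ of $Y$ is continuous. The class $\A$ is $\mu$-Glivenko--Cantelli, and $\delta_n \to \infty$ in probability.
\item The model is quadratic mean differentiable at $\theta = 0$, with score $\dot\ell$.
\end{enumerate}
Theorem \ref{thm:consistency} and bounded convergence show that I implies $\delta_n/n \to 0$ in probability. By II, the laws of the sample under $\theta = t/\sqrt n$ are contiguous to those under $\theta = 0$ \cite[Chapters 6--7]{V1998}. Let $\beta_n(t)$ be the power of the test at $\theta = t/\sqrt n$, and define
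\[ m(x) := \sqrt{12}\,\E_0[\dot\ell(x, Y)(G(Y) - 1/2)], \qquad \Delta_n := \frac{2}{\sigma_n\sqrt n}\sum_{i=1}^n b_i\,m(X_i). \]
For example, in the trend model $Y = \theta h(X) + \epsilon$, with $h \in L^2(\mu)$ and independent noise of finite Fisher information, $m$ is a positive multiple of $h$.

\begin{theorem}\label{thm:power}
\begin{enumerate}[label=(\alph*)]
\item Under I and II, for every $t \in \R$,
\[ \beta_n(t) = \E_{t/\sqrt n}\big[1 - \Psi_n\big(\Psi_n^{-1}(1 - \alpha) - t\Delta_n\big)\big] + o(1). \]
\item Assume I. Then $\beta_n(t) \to \alpha$ for all $t$ and all models satisfying II if and only if $\|b\|_1/\sqrt{n\delta_n} \to 0$ in $P_0$-probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Each $\Psi_n$ is a symmetric log-concave law with variance $1$. These laws form a weakly compact family, their densities are bounded by $1$, and their quantiles depend continuously on the law.

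(a) With $\xi = \sqrt{12}\,(G(Y) - 1/2)$, expand $\dot\ell = \sum_{k \geq 0}m_k(X)p_k(\xi)$, so that $m_1 = m$. Suppose we replace the model by another whose score is within $\varepsilon$ of $\dot\ell$ in $L^2(P_0)$. Comparing Hellinger distances shows that the law of the sample at $t/\sqrt n$ changes by at most $|t|\varepsilon + o(1)$ in total variation. By Cauchy--Schwarz and Lemma \ref{lemma:variance}, $\Delta_n$ changes by at most $K$ times the $L^2(\mu_n)$ norm of the change in $m$. It is therefore enough to treat models of the form
\[ \frac{dP_\theta}{dP_0} = \big(1 + \theta m_0(X)\big)\Big(1 + \theta\sum_{k=1}^{k_0}m_k(X)p_k(\xi)\Big) \]
with all $m_k$ bounded.

Condition on the $X$ sample. By contiguity, we need only consider nonrandom sequences of $X$ samples with $\delta_n \to \infty$ and $\delta_n/n \to 0$. The conditional log likelihood ratio is $tL - t^2\Var(L)/2 + o_P(1)$. Here $L = \ip{c}{\xi} + J$, where $c_i = m(X_i)/\sqrt n$ and $J$ is a local polynomial. By Proposition \ref{prop:joint}, $H/\sigma$ and $J$ are asymptotically normal, and asymptotically independent of each other and of the pair $(2\ip{a}{\xi}/\sigma, \ip{c}{\xi})$.

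To treat this pair, let $S := \{i : |a_i| > \delta^{1/4}\}$. Since $4\|a\|^2 \leq \sigma^2 \leq 8\delta$, we have $|S| \leq 2\sqrt\delta$, and so $\sum_{i \in S}c_i^2 \to 0$. The terms outside $S$ are independent of those in $S$, and Lindeberg's theorem applies to them. So every subsequence has a further subsequence along which, under the null,
\[ \big((T_n - \delta_n)/\sigma_n,\ L\big) \stackrel{d}{\longrightarrow} (U + Z_1, Z_2). \]
Here $(Z_1, Z_2)$ is centered Gaussian and independent of $U$, $\Var(Z_2) = \lim\Var(L)$, and $U + Z_1$ has law $\Psi = \lim\Psi_n$. Moreover
\[ \Cov(Z_1, Z_2) = \lim 2\ip{a}{c}/\sigma = \lim\Delta_n =: \Delta, \]
because $|\ip{a - b}{c}| \leq K\delta/\sqrt n$ by Lemma \ref{lemma:moments}. By Le Cam's third lemma \cite[Theorem 6.6]{V1998}, the limit of the first coordinate under the alternative is $U + Z_1 + t\Delta$. The standardized critical value tends to $\Psi^{-1}(1 - \alpha)$. This proves (a).

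(b) For every $M$,
\[ |\Delta_n| \leq KM\|b\|_1/\sqrt{n\delta_n} + K\big(\mu_n[m^2\ind(|m| > M)]\big)^{1/2}. \]
So the stated condition implies $\Delta_n \to 0$ in probability, and then $\beta_n(t) \to \alpha$ by (a) and contiguity.

Conversely, take $A \in \A$ and $dP_\theta/dP_0 = 1 + \theta\ind_A(X)\xi$. Then $m = \ind_A$, and $X \sim \mu$ for all small $\theta$. Let $(\Psi, \Delta)$ be a subsequential limit in law of $(\Psi_n, \Delta_n)$. If $\beta_n(t) \to \alpha$ for all $t$, then $\E[1 - \Psi(\Psi^{-1}(1 - \alpha) - t\Delta)] = \alpha$ for all $t$. Letting $t \to \pm\infty$ shows that $\p(\Delta > 0)$ and $\p(\Delta < 0)$ both equal $\alpha\,\p(\Delta \neq 0)$. Since $\alpha < 1/2$, we get $\Delta = 0$ a.s. Thus
\[ \sum_ib_i\ind_A(X_i) = o_P(\sqrt{n\delta_n}) \]
for each $A \in \A$. We saw in Section \ref{section:consistency} that $\A$ is totally bounded and that the sets $A \triangle A'$ are Glivenko--Cantelli. As $\|b\|^2 \leq \delta_n$, Cauchy--Schwarz makes the last display uniform in $A$. Finally, $b \in \K_n \cap \one^\perp$, so $\|b\|_1 = 2\sup_{A \in \A}\sum_ib_i\ind_A(X_i)$.
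\end{proof}

As a first application, convexity on the line behaves like monotonicity.

\begin{prop}\label{prop:convex}
Let $\cone$ be the convex functions on $\R$, and let $\mu$ be uniform on $[0,1]$. Then $\delta_n \to \infty$ and $\|b\|_1 = O(\sqrt n)$ a.s. Hence for continuous $Y$ the test has no local power.
\end{prop}

\begin{proof}
Fix $k$. For small $\varepsilon$, the normalized functions $(x - 1 + \varepsilon^l)_+$, $1 \leq l \leq k$, are nearly orthogonal. So for large $n$, $\K_n$ contains unit vectors $v_1, \ldots, v_k$ whose Gram matrix has norm at most $2$. Testing $\xi$ against $\sum_l\ip{\xi}{v_l}_+v_l$ gives $\delta_n + 1 \geq k/4$.

Let $w := \Pi\xi = w_+ - w_-$. The residual $\xi - \bar\xi\one - w$ is orthogonal to $w$, and has nonpositive inner product with $w_+ \in \K_n$. Since $\sum_i w_i = 0$ and the level sets of $w_-$ are intervals $I$,
\[ \frac{\|w\|_1^2}{4n} \leq \|w_-\|^2 \leq -\ip{\xi - \bar\xi\one}{w_-} \leq \|w_-\|_\infty\max_I\Big|\sum_{X_i \in I}(\xi_i - \bar\xi)\Big| . \]
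For large $n$, each interval $[2l/7, (2l+1)/7]$, $0 \leq l \leq 3$, contains a sample point with $|w_i| \leq 8\|w\|_1/n$. A convex function lies above the extensions of its chords, so $\|w_-\|_\infty \leq K\|w\|_1/n$. The maximum over $I$ has mean $O(\sqrt n)$, and hence so does $\|w\|_1$.
\end{proof}

\section{The isotonic case in several dimensions}\label{section:iso}

Let $\cone$ be the cone of continuous, coordinatewise nondecreasing functions on $\R^d$. Then $\K_n$ is the isotonic cone for the coordinatewise order on the $X$ sample.

\begin{theorem}\label{thm:iso}
Suppose that under $P_0$, $Y$ and the $d$ coordinates of $X$ are independent and continuously distributed.
\begin{enumerate}[label=(\alph*)]
\item If $d \geq 2$, then under $P_0$,
\[ \sqrt{T_n} - \sqrt{\delta_n} = \frac{\sqrt{12}}{(n+1)\|b\|}\sum_{i=1}^nb_ir_i + o_P(1) \stackrel{d}{\longrightarrow} N(0, 1), \]
\[ \sqrt n\,\bigg(\frac{\hat C_n + (\hCrk)^{1/2}}{2} - \frac12\sqrt{\frac{\delta_n}{n}}\bigg) \stackrel{d}{\longrightarrow} N(0, 7/20). \]
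\item If $d \leq 2$, then $\beta_n(t) \to \alpha$ for every $t$ and every model satisfying II.
\item If $d \geq 3$, II holds, and $m$ is nondecreasing and not a.e. constant, then there is $\kappa > 0$ such that for all $t > 0$,
\[ \liminf_{n \to \infty}\beta_n(t) \geq 1 - \Phi\big(\Phi^{-1}(1 - \alpha) - \kappa t\big) > \alpha . \]
\end{enumerate}
\end{theorem}

For $d = 1$, the two limiting variances corresponding to (a) are $3/4$ and $23/80$ \cite{CB2020}.

We may assume that $\mu$ is uniform on $[0,1]^d$. In this section constants may depend on $d$, and expectations are under $P_0$ and include the $X$ sample unless we say otherwise. Let $\hat z := \Pi\xi + \bar\xi\one$ be the isotonic regression of $\xi$. Given the $X$ sample, $\hat z$ has mean $b$ and $\|\hat z\|^2$ has mean $\delta_n + 1$.

We use the following properties of isotonic regression \cite[Chapter 1]{RWD1988}. The map $\xi \mapsto \hat z$ preserves order and sums. The value $\hat z_i$ is $\max_A\min_B$ of the average of $\xi$ over $A \cap B$, where $A$ and $B$ range over the upper and lower subsets of the sample which contain $X_i$. Finally,
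\begin{equation}\label{eq:level}
\sum_{i=1}^n(\hat z_i - t)_+ = \max_{A \text{ upper}}\ \sum_{X_i \in A}(\xi_i - t), \qquad t \in \R.
\end{equation}

\subsection{The size of the fit}

Write $\xi(A) := \sum_{X_i \in A}\xi_i$, and let $\Lambda_n := \E\max_A\xi(A)$, the maximum being over upper sets. The following estimates are classical \cite{DU1982, LS1989, RT1988, SH1986}.

\begin{lemma}\label{lemma:discrepancy}
$\Lambda_n$ is of order $\sqrt n$ if $d = 1$, of order $\sqrt n(\log n)^{3/4}$ if $d = 2$, and of order $n^{1 - 1/d}$ if $d \geq 3$.
\end{lemma}

\begin{proof}
By the contraction principle, replacing the $\xi_i$ by random signs changes $\Lambda_n$ by a bounded factor. The case $d = 1$ is then the maximum of a random walk. The case $d = 2$ is the up-right matching theorem, with the lower bound in \cite{SH1986} and the upper bound in \cite{LS1989, RT1988}. We recall the argument for $d \geq 3$.

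Cut the cube into $M^d$ equal cells, and let $A_M$ be the union of the cells contained in $A$. Each two dimensional slice of $A_M$ is a staircase, so there are at most $4^{M^{d-1}}$ possible sets $A_M$. On each diagonal line of cells, $A \setminus A_M$ can meet only the highest cell outside $A_M$. So it lies in a set of volume at most $d/M$ determined by $A_M$. Bernstein's inequality and a union bound give
\begin{align*}
\E\max_A|\xi(A_{2M} \setminus A_M)| &\leq K\big(\sqrt{nM^{d-2}} + M^{d-1}\big), \\
\E\max_A\#\{i : X_i \in A \setminus A_M\} &\leq K\big(n/M + M^{d-1}\big).
\end{align*}
Sum the first bound over dyadic $M \leq n^{1/d}$ and use the second at the last scale. This gives $\Lambda_n \leq Kn^{1 - 1/d}$.

For the lower bound take $M = \lfloor n^{1/d}\rfloor$. Some $M^{d-1}/d$ cells have the same index sum, and each is occupied with probability at least $1/2$. Taking one point from each occupied cell gives an antichain $S$. The points strictly above some point of $S$, together with the points of $S$ where $\xi_i > 0$, form an upper set $A$. It satisfies $\E\xi(A) \geq \kappa\,\E|S|$.
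\end{proof}

\begin{lemma}\label{lemma:stability}
We have $\Var(\|\hat z\|^2) \leq K\E\|\hat z\|^2$. For bounded measurable $\phi$, we have $\Var(\sum_i\hat z_i\phi(X_i)) \leq Kn\|\phi\|_\infty^2$.
\end{lemma}

\begin{proof}
Let $\hat z^-$ be the fit without the first observation. Among the values at $X_1$ which extend $\hat z^-$ monotonically, let $y$ be the closest to $0$, so that $|y| \leq \sqrt 3$. If $\xi_1$ were equal to $y$, the full fit would be $(y, \hat z^-)$. Since order and sums are preserved, the entries of $\hat z - (y, \hat z^-)$ all have one sign, and they add up to $\xi_1 - y$. So deleting an observation changes $\sum_i\hat z_i\phi(X_i)$ by at most $3\sqrt 3\|\phi\|_\infty$. The second claim follows from the Efron--Stein inequality.

We also see that $\hat z_1$ lies between $y$ and $\xi_1$. As $\xi_1$ is independent of $y$, this gives $\E y^2 \leq 16\,\E\hat z_1^2$. Since $\|\hat z\|^2 = \max_{w \in \K_n}(2\ip{\xi}{w} - \|w\|^2)$,
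\[ 2\xi_1y - y^2 \leq \|\hat z\|^2 - \|\hat z^-\|^2 \leq 2\xi_1\hat z_1 - \hat z_1^2 . \]
The middle term thus has second moment at most $K\E\hat z_1^2 = K\E\|\hat z\|^2/n$. The Efron--Stein inequality gives the first claim.
\end{proof}

For Gaussian noise, the order of $\E\|\hat z\|^2$ was found up to logarithmic factors in \cite{CGS2018, HWCS2019}. These factors matter for us. As in \cite{CGS2018}, we use dyadic boxes.

\begin{lemma}\label{lemma:delta}
For large $n$, $\E\delta_n \geq \kappa\log n$ if $d = 1$, and $\E\delta_n \geq \kappa(\log n)^{7/2}$ if $d = 2$. If $d \geq 3$, then $\E\delta_n$ is of order $n^{1 - 2/d}$. In all cases $\delta_n/\E\delta_n \to 1$ in probability.
\end{lemma}

\begin{proof}
The last claim follows from the others and Lemma \ref{lemma:stability}. For $j \in \Z_{\geq 0}^d$, let
\[ B_j := \{x : 2^{-j_l - 1} < 1 - x_l \leq 2^{-j_l} \text{ for all } l\}. \]
Let $N_j$ be the number of sample points in $B_j$. Its mean is $\nu_j := n2^{-|j| - d}$, where $|j| = \sum_lj_l$. Let $A_j$ maximize $\xi(A)$ among the upper subsets of $B_j$, and put $M_j := \xi(A_j)$. Given all the counts, $M_j$ has mean $\Lambda_{N_j}$, and variance at most $KN_j$ by the Efron--Stein inequality.

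\emph{Lower bounds.} For any random $w \in \K_n$ we have $\ip{\xi}{w} \leq \|\hat z\|\|w\|$. Hence
\[ \E\|\hat z\|^2 \geq (\E\ip{\xi}{w})_+^2/\E\|w\|^2 . \]
The indicator of the best upper set gives $\E\|\hat z\|^2 \geq \Lambda_n^2/n$, which settles $d \geq 3$. For $d \leq 2$, let $q := \lfloor\frac14\log_2n\rfloor$. Let $w$ equal $2^{\sum_l\min(j_l, q)/2}$ on $B_j$, multiplied by $\sqrt 2$ on $A_j$ when $\max_lj_l < q$. Then $w \in \K_n$ and $\E\|w\|^2 \leq Knq^d$. For these $j$ we have $\nu_j \geq \sqrt n$, so Lemma \ref{lemma:discrepancy} gives
\[ \E\ip{\xi}{w} = (\sqrt 2 - 1)\sum_{\max_l j_l < q}2^{|j|/2}\,\E M_j \geq \kappa\,q^d\sqrt n\,(\log n)^{3(d-1)/4}. \]
The bounds for $d = 1, 2$ follow.

\emph{Upper bound for $d \geq 3$.} An upper set which meets $B_j$ contains $B_{j + \one}$. So for $t \geq 0$, \eqref{eq:level} gives $\sum_i(\hat z_i - t)_+ \leq \sum_j(M_j - tN_{j + \one})_+$. Integrating over $0 \leq t \leq \sqrt 3$,
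\[ \sum_i(\hat z_i)_+^2 \leq \sum_j\min\big(M_j^2/N_{j + \one},\ 2\sqrt 3M_j\big), \]
where the first entry is omitted if $N_{j+\one} = 0$. The $j$th term has mean at most $K\E[N_j^{2 - 2/d}/(1 + N_{j + \one})]$, and this is at most $K\nu_j^{1 - 2/d}$. For $\nu_j \geq 1$, use Cauchy--Schwarz with the binomial estimates $\E N_j^4 \leq K\nu_j^4$ and $\E(1 + N_{j + \one})^{-2} \leq K\nu_j^{-2}$. For $\nu_j < 1$, use $\E N_j^2 \leq 2\nu_j$. Since $d \geq 3$, we have $\sum_j\nu_j^{1 - 2/d} \leq Kn^{1 - 2/d}$. The negative part of $\hat z$ is handled by symmetry.
\end{proof}

In particular, assumption I holds. By Remark \ref{remark:nonnormal}, $\Psi_n \to \Phi$ in probability.

\subsection{A linear expansion}

We approximate monotone vectors by step functions on a geometric grid, an idea due to Birg\'e \cite{BI1987}. When $d \geq 2$, the number of steps needed is much smaller than $\delta_n$, and this forces the fit to be close to its mean.

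\begin{proof}[Proof of Theorem \ref{thm:iso}(a)]
Fix an integer $k \geq 1$. Cut $(0,1)$ at the points $(1 + e^{-l/k})^{-1}$, $l \in \Z$, and let $R_j$, $j \in \Z^d$, be the product cells. The volume $|R_j|$ is of order $e^{-\|j\|_1/k}$, with constants depending on $k$. It changes by a factor of at most $e^{d/k}$ under a diagonal step $j \mapsto j \pm \one$.

With probability tending to $1$, every cell with $n|R_j| \geq 20\log n$ contains between $n|R_j|/2$ and $2n|R_j|$ sample points. We work on this event. Call $R_j$ \emph{full} if $n|R_j| \geq 20e^{2d}\log n$. The bounds on the counts then hold within $2k$ diagonal steps of any full cell. Let $V \subseteq \R^n$ be the space of vectors which are constant on each full cell. The number of full cells and the expected number of points outside them are both $O((\log n)^d)$. So $\dim V = O_P((\log n)^d)$, and this is $o_P(\delta_n)$ by Lemma \ref{lemma:delta}.

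Take $w \in \K_n$, and let $\bar w_j$ and $o_j$ be its average and its oscillation on the sample points in $R_j$. Suppose $j$ is fewer than $k$ diagonal steps from a full cell. Monotonicity gives $\sum_{|l| < k}o_{j + l\one} \leq \bar w_{j + k\one} - \bar w_{j - k\one}$, and hence
\[ \sum_{|l| < k}n|R_{j + l\one}|\,o_{j + l\one}^2 \leq K\sum_{X_i \in R_{j + k\one} \cup R_{j - k\one}}w_i^2, \]
with $K$ independent of $k$. Sum over such $j$. Each full cell is counted $2k - 1$ times on the left, and each sample point at most twice on the right. Therefore $\mathrm{dist}(w, V)^2 \leq K\|w\|^2/k$.

Now condition on the $X$ sample. For a unit vector $v$, the Poincar\'e inequality gives $\Var\ip{\Pi\xi}{v} \leq 2$. Splitting $\Pi\xi$ into its components in $V$ and $V^\perp$, we get
\[ \E\|\Pi\xi - b\|^2 \leq 2\dim V + K\delta_n/k . \]
As $k$ is arbitrary, the left side is $o_P(\delta_n)$. It follows that $\|b\|^2/\delta_n \to 1$ in probability. By the Poincar\'e inequality again, $\Var(F - 2\ip{b}{\xi}) = o_P(\delta_n)$. So $\sigma_n^2/\delta_n \to 4$ in probability, and Lemma \ref{lemma:ranks} gives
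\[ \sqrt{T_n} - \sqrt{\delta_n} = \frac{T_n - \delta_n}{\sigma_n} + o_P(1) = \frac{\ip{b}{\xi}}{\|b\|} + o_P(1). \]
Since $\sum_ib_i = 0$, we have $\E\ip{b}{\xi - \zeta}^2 = \|b\|^2/(n+1)$, with $\zeta$ as in Lemma \ref{lemma:ranks}. This gives the expansion in ranks. The two limits follow from Theorem \ref{thm:null}(c), since $(2/5 + 1)/4 = 7/20$.
\end{proof}

\subsection{Local power}

\begin{proof}[Proof of Theorem \ref{thm:iso}(b)]
By \eqref{eq:level} with $t = 0$ and symmetry,
\begin{equation}\label{eq:l1}
\E\|b\|_1 \leq \E\|\hat z\|_1 = 2\Lambda_n .
\end{equation}
For $d \leq 2$, Lemmas \ref{lemma:discrepancy} and \ref{lemma:delta} give $\|b\|_1 = o_P(\sqrt{n\delta_n})$. Now apply Theorem \ref{thm:power}(b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iso}(c)]
Define $f_n(x) := n^{1/d}\,\E[\hat z_1 \mid X_1 = x]$. These functions have integral $0$ and are symmetric in the coordinates of $x$. By Lemma \ref{lemma:delta}, they are bounded in $L^2$. They are also nondecreasing. Indeed, moving $X_1$ upward enlarges the family of upper sets in the max-min formula for $\hat z_1$, and shrinks the family of lower sets.

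For every $\phi \in L^2$,
\begin{equation}\label{eq:lln}
\E\bigg|n^{1/d - 1}\sum_{i=1}^n\hat z_i\phi(X_i) - \int f_n\phi\,\bigg| \longrightarrow 0 .
\end{equation}
For bounded $\phi$ this follows from Lemma \ref{lemma:stability}, since $n^{2/d - 1} \to 0$. The general case follows by truncation, because Cauchy--Schwarz and Lemma \ref{lemma:delta} give
\begin{equation}\label{eq:cs}
n^{1/d - 1}\,\E\sum_i|\hat z_i\phi(X_i)| \leq K\|\phi\| .
\end{equation}

Let $f$ be the weak limit in $L^2$ of a subsequence of the $f_n$. Then $f$ has integral $0$, is symmetric, and is a.e. equal to a nondecreasing function. We claim that $f \neq 0$. Suppose otherwise, and cut the cube into $M^d$ equal cells. By \eqref{eq:lln}, along the subsequence the average of $n^{1/d}\hat z$ over each cell tends to $0$ in probability. On a cell away from the boundary, $\hat z$ lies between its averages over the two diagonal neighbors. By \eqref{eq:cs}, the boundary cells contribute at most $K/\sqrt M$ to the mean of $n^{1/d - 1}\|\hat z\|_1$. So $n^{1/d - 1}\|\hat z\|_1 \to 0$ in probability. Being bounded in $L^2$, it also tends to $0$ in mean. This contradicts \eqref{eq:l1} and Lemma \ref{lemma:discrepancy}.

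For a nondecreasing $h \in L^2$, let $h^{(l)}$ be its conditional mean given the $l$th coordinate. If $h^{(l)}$ is a.e. constant, then by monotonicity $h$ does not depend on that coordinate, up to a null set. So $m^{(l)}$ is nonconstant for some $l$, and by symmetry $f^{(l)}$ is nonconstant for every $l$. By Harris's inequality \cite{H1960}, nondecreasing functions of independent variables are nonnegatively correlated. Applying this conditionally on the $l$th coordinate, we get
\[ \int fm \geq \Cov(f^{(l)}, m^{(l)}) > 0 . \]
The last inequality holds because both functions are nondecreasing and nonconstant on $(0,1)$.

Since this is true for every weak limit, $\liminf\int f_nm > 0$. Taking conditional expectations given the $X$ sample shows that \eqref{eq:lln} also holds with $b$ in place of $\hat z$. So with probability tending to $1$,
\[ \sum_ib_im(X_i) \geq \kappa n^{1 - 1/d} \qquad \text{and} \qquad \sigma_n^2 \leq 8\delta_n \leq Kn^{1 - 2/d}. \]
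On this event $\Delta_n$ exceeds a positive constant which does not depend on $t$. By contiguity, the event has probability tending to $1$ under the alternatives too. We finish by Theorem \ref{thm:power}(a), since $\Psi_n \to \Phi$.
\end{proof}

\begin{remark}
Cao and Bickel \cite{CB2020} conjectured that $\hat C_n$ lacks local power because its limit equals $1$ under every functional dependence. Our results do not address that conjecture for $\hat C_n$ itself. They do show that for tailored coefficients the extremal property does not decide the matter.

Indeed, take a continuous real $X$ and append two independent uniform covariates which are pure noise. The population monotone correlation is unchanged, since averaging a monotone function over the new covariates keeps it monotone and does not increase its squared error. Yet by Theorem \ref{thm:iso}, the test passes from having no local power to having local power against every increasing trend in $X$. By Theorem \ref{thm:power}(b), what matters is whether the bias $b$ is spread over a positive fraction of the sample at the scale $\sqrt{\delta_n/n}$. We have not shown that the functions $f_n$ converge, so Theorem \ref{thm:iso}(c) bounds the limiting power from below without identifying it.
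\end{remark}

\end{document}
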